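\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An extremal property of oscillating Brownian motion in optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted optimal stopping with reward $(x^+)^2$ for driftless
diffusions whose volatility takes values in $[\sigma_1,\sigma_2]$, where
$\sigma_2^2>2\sigma_1^2>0$. Let $N(r)$ be the number of bubbles, i.e.\ bounded
components of the continuation region, at the discount rate $r$. For the
oscillating Brownian motion, whose volatility jumps from $\sigma_1$ to
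$\sigma_2$ at $x=1$, Mordecki and Salminen found a bubble exactly for $r$ in an
interval $[r_0,\sigma_2^2)$. We prove that their example is extremal: every
non-decreasing volatility satisfies
$\int_0^\infty N(r)\,dr/r\le\log(\sigma_2^2/r_0)$, with equality only for a
single jump from $\sigma_1$ to $\sigma_2$. Examples show that no higher power of
$N$ need be integrable, and that without monotonicity $N(r)$ can be infinite for
all $r$. We also find, for each $r$, the smallest interval containing the bubbles
of all volatilities in $[\sigma_1,\sigma_2]$. It is itself the bubble of an
oscillating Brownian motion.
\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 60J65\\

\noindent{\bf Keywords:} disconnected continuation region, monotone volatility,
sharp inequality.

\section{Introduction}

The continuation region of an optimal stopping problem (OSP) can be disconnected
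because of the diffusion, even when the reward is increasing and convex. Its
bounded components are then called bubbles. Alvarez and Salminen
\cite{AlvarezSalminen} found a bubble for the skew Brownian motion. Mordecki and
Salminen \cite{MSdrift} found one for a Brownian motion with a jump in the drift,
and proposed to follow the shape of the continuation region as the discount rate
$r$ varies. In \cite{MS} they did this for the oscillating Brownian motion (OBM)
of Keilson and Wellner \cite{KeilsonWellner}. After a translation, their reward is
$(x^+)^2$, and their volatility equals $\sigma_1$ to the left of $1$ and
$\sigma_2$ to the right. There is no bubble if $\sigma_2^2\le2\sigma_1^2$.
Otherwise there is a critical rate $r_0\in(2\sigma_1^2,\sigma_2^2)$ such that one
bubble is present for $r_0\le r<\sigma_2^2$, and none for the other rates.

For general diffusions the value function is characterized in Salminen
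\cite{Salminen}, Dayanik and Karatzas \cite{DayanikKaratzas}, and Lamberton and
Zervos \cite{LambertonZervos}. The closest result on the number of bubbles that we
know is due to Crocce and Mordecki \cite{CrocceMordecki}. If $g$ is a regular
reward, $\mathcal L$ is the generator, and $\{(r-\mathcal L)g<0\}$ consists of $n$
intervals, then the continuation region has at most $n$ components. Monotonicity
of the volatility puts no bound on this $n$.

In this paper we ask how far the example of \cite{MS} can be improved by letting
the volatility rise from $\sigma_1$ to $\sigma_2$ in some other way. The reward is
always $(x^+)^2$, and $\sigma_2^2>2\sigma_1^2$. Let $N(r)$ be the number of bubbles
at the rate $r$. A dilation of the state space multiplies all rates by a constant,
so we measure the \emph{total lifetime} of the bubbles by
\begin{equation}\label{Lambda}
\Lambda(\sigma):=\int_0^\infty N(r)\,\frac{dr}{r}.
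\end{equation}
We obtain three results. Firstly, among all non-decreasing volatilities with values
in $[\sigma_1,\sigma_2]$, the OBM of \cite{MS} and its dilations are the only
maximizers of $\Lambda$ (Theorem \ref{main}). Secondly, for every measurable
volatility with values in $[\sigma_1,\sigma_2]$, the bubbles at the rate $r$ lie
inside the bubble of the OBM for which $r$ is critical (Theorem \ref{space}).
Thirdly, a non-decreasing volatility can have infinitely many bubbles at one rate,
with $\int N^q\,dr/r=\infty$ for all $q>1$, and a non-monotone one can have
infinitely many at every rate (Section \ref{examples}). Along the way we locate the
critical rate:
\begin{equation}\label{r0bounds}
0.67<\frac{\sqrt{2r_0}}{\sigma_1}-\log\Big(1+\frac{\sigma_2}{\sigma_1}\Big)<1.12 .
\end{equation}

Comparison with an OBM controls the lifetime of one bubble. The difficulty lies in
the sum: the first bubble needs the variance to double, but each further bubble can
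be produced by an arbitrarily small rise. We show that a rise spent on a separate
bubble always yields less lifetime than the same rise added to the first jump. This
rests on estimates specific to the quadratic reward, and we make no claim for other
rewards.

\section{Driftless diffusions and optimal stopping}

Let $0<\sigma_1\le\sigma_2$ and $\bar s:=\sigma_2/\sigma_1$. A \emph{volatility} is
a Borel function $\sigma\colon\R\to[\sigma_1,\sigma_2]$. The equation
$dX_t=\sigma(X_t)\,dW_t$ defines a regular conservative diffusion in natural scale,
with speed measure $2\sigma^{-2}dx$ (see \cite{BorodinSalminen} for background). For
$r>0$ and $g(x):=(x^+)^2$ put
$$
V_r(x):=\sup_\tau\E_x\big[\e^{-r\tau}g(X_\tau);\,\tau<\infty\big].
$$
The stopping region is $\Gamma_r=\Gamma_r(\sigma):=\{V_r=g\}$, and the continuation
region is its complement $\C_r$. A \emph{bubble} is a bounded component of $\C_r$,
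and $N(r)\in\{0,1,\dots,\infty\}$ is the number of bubbles.

We call $h$ harmonic if $h'$ is locally absolutely continuous and
\begin{equation}\label{ode}
h''=2r\sigma^{-2}h\quad\text{a.e.}
\end{equation}
Let $\psi_r$ and $\varphi_r$ be the increasing and the decreasing positive
solutions. For $x>0$ let $h_x$ be the solution tangent to $g$ at $x$, that is,
$h_x(x)=x^2$ and $h_x'(x)=2x$.

We use one result from the theory of optimal stopping. Since $g/\varphi_r\to0$ at
$-\infty$ and $g/\psi_r\to0$ at $+\infty$, Proposition 5.12 in
\cite{DayanikKaratzas} says that, in the variable $\psi_r/\varphi_r\in(0,\infty)$,
the function $V_r/\varphi_r$ is the least concave majorant of $g/\varphi_r$ (see
also \cite{ChristensenIrle}). In these coordinates harmonic functions are straight
lines, and the multiples of $\psi_r$ are the lines through the origin. The majorant
is positive, tends to $0$ at the origin, and is linear on each interval where it
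exceeds $g/\varphi_r$. As $g$ is $C^1$, taking supporting lines gives the following.

\begin{proposition}\label{tangent}
A point $x$ belongs to $\Gamma_r$ if and only if $x>0$ and $h_x\ge g$ on $\R$. If
$(\alpha,\beta)$ is a bubble, then $h_\alpha=h_\beta$, and this function exceeds $g$
on $(\alpha,\beta)$. If $x=\min\Gamma_r$, then $h_x$ is a multiple of $\psi_r$.
\end{proposition}

For $c,k>0$, the substitution $h\mapsto c^{-2}h(c\,\cdot)$ preserves $g$ and
replaces $(\sigma,r)$ in \eqref{ode} by $(\sigma(c\,\cdot)/k,\ rc^2/k^2)$. The
stopping region is divided by $c$. The choice $k=\sigma_1$, $c=\sigma_1/\sqrt{2r}$
gives \emph{normalized units}, in which
$$
r=1/2,\qquad 1\le\sigma\le\bar s,\qquad h''=h/\sigma^2 .
$$

The next two lemmas are standard. Monotonicity in the volatility for convex rewards
is studied in \cite{Alvarez}, and monotonicity in $r$ is Proposition 1 in
\cite{MSdrift}.

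\begin{lemma}\label{sturm}
Let $h''=qh$ and $\tilde h''=\tilde q\tilde h$ on $[x,\infty)$, where
$0\le q\le\tilde q$ a.e.\ and $\tilde q$ is bounded. If $h\ge0$,
$h(x)\le\tilde h(x)$ and $h'(x)\le\tilde h'(x)$, then $h\le\tilde h$ on
$[x,\infty)$. If in addition $h>0$ and $h(y)=\tilde h(y)$ for some $y>x$, then
$q=\tilde q$ a.e.\ on $(x,y)$.
\end{lemma}
\begin{proof}
The difference $w=\tilde h-h$ solves the Volterra equation
$$
w(y)=w(x)+w'(x)(y-x)+\int_x^y(y-t)\big(\tilde qw+(\tilde q-q)h\big)(t)\,dt .
$$
Successive approximation gives $w\ge0$. All terms on the right are then
non-negative, which proves the second claim.
\end{proof}

\begin{lemma}\label{basic}
{\rm(a)} If $r/\sigma^2\le\tilde r/\tilde\sigma^2$ a.e., then
$\Gamma_r(\sigma)\subseteq\Gamma_{\tilde r}(\tilde\sigma)$. In particular,
\begin{equation}\label{sandwich}
\big[\sigma_2\sqrt{2/r},\infty\big)\subseteq\Gamma_r\subseteq
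\big[\sigma_1\sqrt{2/r},\infty\big).
\end{equation}
{\rm(b)} Every bubble contains a point $y$ with $\sigma^2(y)>ry^2$. If this
inequality holds at a point $y>0$ where $\sigma$ is continuous, then $y\in\C_r$.
\end{lemma}
\begin{proof}
For (a), apply Lemma \ref{sturm} and its mirror image to the two tangent functions
at a point of $\Gamma_r(\sigma)$. The inclusions \eqref{sandwich} follow, because a
constant volatility $k$ has the stopping region $[k\sqrt{2/r},\infty)$.

If $\sigma^2(y)\le ry^2$ throughout a bubble $(\alpha,\beta)$, then
$h_\alpha''\ge2$ there. Thus $h_\alpha-g$ is convex, zero at the endpoints and
positive between them, which is impossible. Under the last assumption in (b) we have
$h_y''<2$ near $y$, so $h_y$ does not dominate $g$.
\end{proof}

By Lemma \ref{basic}, every bubble meets the interval
$(\sigma_1\sqrt{2/r},\sigma_2/\sqrt r)$, which is empty if $\bar s\le\sqrt2$. From
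now on we assume that $\bar s>\sqrt2$.

\section{Oscillating Brownian motion at the critical rate}

In this section $r=1/2$. For $z>0$ and $s\ge1$, let OBM$(z,s)$ denote the diffusion
with volatility $1$ on $(-\infty,z)$ and $s$ on $[z,\infty)$. If $z\ge2$, its tangent
function at $2$ is
$$
h_2(x)=4\e^{x-2}\quad(x\le z),\qquad
h_2(z+st)=4\e^{z-2}(\cosh t+s\sinh t)\quad(t\ge0).
$$
On $(-\infty,z]$ we have $h_2\ge g$, with equality only at $2$. On $[z,\infty)$ the
sign of $h_2-g$ is that of
$$
Q(z,s,t):=\log\frac{4\e^{z-2}(\cosh t+s\sinh t)}{(z+st)^2}.
$$
Parts (a) and (b) of the next proposition are essentially contained in Theorem 2 of
\cite{MS}. We prove them in the form needed for the estimates in (c).

\begin{proposition}\label{critical}
For $s>\sqrt2$ there are numbers $Z=Z(s)$ and $B=B(s)$, with
$2<Z<\sqrt2\,s<B<2s$, such that the following holds.
\begin{description}
\item{\rm(a)} The stopping region of {\rm OBM}$(z,s)$ meets $(0,z]$ if and only if
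$z\ge Z$.
\item{\rm(b)} For {\rm OBM}$(Z,s)$ the interval $(2,B)$ is a bubble. The function
$h_2$ dominates $g$ and equals it only at $2$ and $B$, and $h_2/g$ increases on
$[B,\infty)$.
\item{\rm(c)} The function $Z$ is $C^1$ on $(\sqrt2,\infty)$, and
\begin{equation}\label{Zbounds}
Z(s)>\frac{3s}{s+1},\qquad Z'(s)<\frac1{s+1}.
\end{equation}
\end{description}
\end{proposition}
\begin{proof}
Let $z\ge2$ and $u=h_2-g$. For $x>z$,
\begin{equation}\label{u}
u''=(u+x^2-2s^2)/s^2 .
\end{equation}
By variation of constants, if $x_0\ge\max(z,\sqrt2\,s)$, then
\begin{equation}\label{stay}
u(x_0)\ge0,\ u'(x_0)\ge0\quad\Longrightarrow\quad u>0\text{ on }(x_0,\infty).
\end{equation}

(a) As $t\to\infty$, $Q$ tends to infinity locally uniformly in $(z,s)$. Also
$Q_z=1-2/(z+st)>0$ for $z>2$. Hence $\mu(z,s):=\min_{t\ge0}Q(z,s,t)$ is continuous,
and strictly increasing in $z\ge2$. For $z=2$ we have $u''(2+)=4/s^2-2<0$, so
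$\mu(2,s)<0$. For $z=\sqrt2\,s$ we have $u(z)>0$ and $u'(z)>0$, so \eqref{stay} gives
$\mu(\sqrt2\,s,s)>0$. Let $Z\in(2,\sqrt2\,s)$ be the zero of $\mu(\cdot,s)$.

If $z\ge Z$, then $h_2\ge g$, so $2$ is a stopping point. Conversely, let $x\le z$ be
a stopping point. Then $x\ge2$ by \eqref{sandwich}, and
$h_2'(x)=h_2(x)\ge x^2\ge2x$. Lemma \ref{sturm} gives $h_2\ge h_x\ge g$ on
$[x,\infty)$, whence $z\ge Z$.

(b) Let $z=Z$. Then $u\ge0$, $u(Z)>0$, and $u$ vanishes at some $B=Z+sT$ with $T>0$.
At any such point $u'(B)=0$ and $u''(B)\ge0$, so $B\ge\sqrt2\,s$ by \eqref{u}.
Equality would give $u''(B)=0<u'''(B)$, contradicting $u\ge0$. Thus $B>\sqrt2\,s$ and
$u''(B)>0$, and $B$ is unique by \eqref{stay}.

The points $2$ and $B$ are stopping points. By the maximum principle, a harmonic
majorant of $g$ is at least $h_2$ on $(2,B)$, so this interval is a bubble. The
function $h_2'g-h_2g'$ vanishes at $B$ and has the derivative $h_2(x)(x^2/s^2-2)>0$
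for $x>B$, so $h_2/g$ increases there. With $\tau=\tanh T$, the equation $Q_t=0$ reads
\begin{equation}\label{touch}
\frac{s+\tau}{1+s\tau}=\frac{2s}{B}.
\end{equation}
The left side exceeds $1$, so $B<2s$.

(c) For $s\le2$ the first inequality follows from $Z>2$. For $s\ge2$ it suffices to
show that $k(s):=Q(3s/(s+1),s,1)$ is negative. We have $k(2)<0$, since
$\cosh1+2\sinh1<3.9$. Put $v=s+1\ge3$ and $b=3s/(s+1)+s=v+2-3/v$. Then
$$
b\,k'(s)=\frac{3(b-2)}{v^2}+\frac{b}{s+\coth1}-2
<\Big(\frac3v-\frac9{v^3}\Big)+\Big(1+\frac2v-\frac3{v^2}\Big)-2 .
$$
Both brackets decrease for $v\ge3$, and at $v=3$ they equal $2/3$ and $4/3$. Hence
$k'<0$, and $k$ is negative.

The minimizer $T$ is unique and interior, and $Q_{tt}=s^2u''(B)/B^2>0$ there.
Therefore $\mu$ is $C^1$ near $(Z,s)$. By the implicit function theorem $Z$ is $C^1$,
and $Z'=-Q_s/Q_z$ at $(Z,s,T)$. Using \eqref{touch},
$$
Q_z=\frac{B-2}{B},\qquad
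Q_s=\frac{\tau}{1+s\tau}-\frac{2T}{B}=\frac{s}{s^2-1}\cdot\frac{B-2}{B}-\frac{2T}B .
$$
Since $sT=B-Z$, $B<2s$ and $Z>2$,
$$
sZ'=1-\frac1{s^2-1}-\frac{2(Z-2)}{B-2}<1-\frac1{s^2-1}-\frac{Z-2}{s-1}.
$$
Inserting $Z-2>(s-2)/(s+1)$ gives $sZ'<s/(s+1)$.
\end{proof}

Extend $Z$ continuously by $Z(\sqrt2)=2$, and define
$$
L(s):=\log\frac{2s^2}{Z(s)^2},\qquad s\ge\sqrt2 .
$$
Then $L(\sqrt2)=0$, and $L$ is strictly increasing by \eqref{Zbounds}.

Return for a moment to the original units. A jump from $\sigma_1$ to $\sigma_2$ at
$p>0$ corresponds to $z=p\sqrt{2r}/\sigma_1$. Taking $p=1$ in (a), we see that the
critical rate of \cite{MS} is
$$
r_0=\tfrac12\sigma_1^2Z(\bar s)^2,\qquad\text{so that}\qquad
L(\bar s)=\log(\sigma_2^2/r_0).
$$
If $r_0\le rp^2<\sigma_2^2$, there is a stopping point in $(0,p]$, while the points
just above $p$ belong to $\C_r$ by Lemma \ref{basic}(b). Thus
\begin{equation}\label{window}
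N(r)\ge1\quad\text{for }r_0/p^2\le r<\sigma_2^2/p^2 .
\end{equation}
Moreover, $Q(Z,s,2)\ge0$ and $Z>2$ give a lower bound for $Z$, and integration of
\eqref{Zbounds} gives an upper bound:
$$
2+\log\frac{1+s}{\cosh2}<Z(s)<2+\log\frac{1+s}{1+\sqrt2},\qquad s>\sqrt2 .
$$
This proves \eqref{r0bounds}.

We now compare two ways of using a rise of the volatility by a factor $s$. They are
separated by the function
$$
\kappa(s):=1+\frac12\log\frac{2s+1}{3},\qquad s\ge1 .
$$
The first way is to add the rise to an existing jump.

\begin{proposition}\label{merge}
There is $\eta\in(0,1)$, depending only on $\bar s$, such that
$$
Z(s_0s)\le Z(s_0)\,\kappa(s)^{1-\eta}\qquad
\text{for }\sqrt2\le s_0\le\bar s,\quad 1\le s\le\bar s .
$$
\end{proposition}
\begin{proof}
Put $\nu=s_0/(s_0+1)$. Integrating \eqref{Zbounds} from $s_0$ to $s_0s$ gives
$$
\frac{Z(s_0s)}{Z(s_0)}\le1+A,\qquad A:=\frac{\log(1+\nu(s-1))}{Z(s_0)} .
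$$
For $s>1$ we have $1+A<\kappa(s)$. If $\nu<2/3$, this follows from $Z(s_0)\ge2$. If
$\nu\ge2/3$, it follows from $Z(s_0)>3\nu$, because $\nu^{-1}\log(1+\nu(s-1))$
decreases in $\nu$. The ratio $\log(1+A)/\log\kappa(s)$ extends continuously to
$s=1$, with the value $3\nu/Z(s_0)<1$. Its maximum over the compact set of pairs
$(s_0,s)$ is therefore less than $1$.
\end{proof}

The second way is to make a separate jump, with a stopping point before it. The
volatility further to the left may be smaller, so we use the tangent function only to
the right of the stopping point.

\begin{proposition}\label{separate}
Consider {\rm OBM}$(z,s)$ with $s\ge1$, and let $0<x<z$. If $h_x\ge g$ on
$[x,\infty)$, then $z\ge\sqrt2\,\kappa(s)$.
\end{proposition}
\begin{proof}
The assumption gives $x^2=h_x''(x)\ge g''(x)=2$. Write $z=\sqrt2\,\theta$ with
$\theta=1+\delta$ and $\delta>0$. The claim is that
$$
s\le M:=(3\e^{2\delta}-1)/2 .
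$$
Let $h=h_{\sqrt2}$ and $u=h-g$. For $0\le y\le\sqrt2\,\delta$,
\begin{equation}\label{useries}
u(\sqrt2+y)=2\big(\cosh y-1-y^2/2\big)+2\sqrt2\,(\sinh y-y).
\end{equation}
Thus $u(x)\ge0$ and $u'(x)\ge0$, and Lemma \ref{sturm} gives $h\ge h_x\ge g$ on
$[x,\infty)$. In particular
\begin{equation}\label{test}
h(z)\cosh t+s\,h'(z)\sinh t\ge(z+st)^2,\qquad t\ge0 .
\end{equation}
The numbers $h(z)$ and $h'(z)$ do not depend on $s$. By Lemma \ref{sturm},
\eqref{test} remains true if $s$ is decreased.

\emph{Case $\delta\ge1/2$.} We have
$$
h(z)<h'(z)=(\sqrt2+1)\e^{\sqrt2\delta}+(\sqrt2-1)\e^{-\sqrt2\delta}.
$$
Take $t=1$ in \eqref{test} and put $c=\coth1<1.32$. Then
$$
(s+c)\,h'(z)\sinh1\ge(z+s)^2\ge(s+c)(s+2z-c).
$$
Since $h'(z)\sinh1<2.84\,\e^{\sqrt2\delta}+0.49$ and $2z>2.82(1+\delta)$, it follows
that $s<2.84\,\e^{\sqrt2\delta}-1-2.8\,\delta$. Hence
$$
M-s>D(\delta):=1.5\,\e^{2\delta}+0.5+2.8\,\delta-2.84\,\e^{\sqrt2\delta}.
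$$
The function $D$ is convex on $[0,\infty)$, $D'(0)>0$, and
$D(1/2)>4.07+1.9-5.77>0$. So $s<M$.

\emph{Case $\delta<1/2$.} The power series of $M$ shows that $M\ge\theta^3$. It is
therefore enough to prove that \eqref{test} fails for $s=\theta^3$. Put
$\eps=1-\theta^{-2}\in(0,5/9)$, so that
$$
\delta=\frac{\eps\theta^2}{1+\theta},\qquad w:=\frac zs=\sqrt2\,(1-\eps).
$$
The left side of \eqref{test} minus the right side, divided by $s^2$, is
\begin{equation}\label{diff}
\frac{u(z)}{s^2}\cosh t+\frac{u'(z)}{s}\sinh t
+\big[w^2(\cosh t-1)-t^2\big]+2w(\sinh t-t).
\end{equation}
By \eqref{useries}, $u(z)/\delta^3$ and $u'(z)/\delta^2$ are power series in $\delta$
with non-negative coefficients. Their values at $\delta=1/2$ are $1.53\ldots$ and
$3.43\ldots$, so
$$
\frac{u(z)}{s^2}\le\frac{1.6\,\eps^3}{(1+\theta)^3}\le0.2\,\eps^3,\qquad
\frac{u'(z)}{s}\le\frac{3.5\,\theta\,\eps^2}{(1+\theta)^2}\le0.875\,\eps^2 .
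$$
Take $t=2\eps<10/9$. In this range the same power series argument gives
$$
\cosh t\le1+t^2/2+0.05\,t^4\le1.7,\qquad \sinh t\le t+0.18\,t^3\le1.23\,t .
$$
Estimating the four terms in order, we find that \eqref{diff} is at most $\eps^3$
times
$$
0.34+2.16+\big[-8+4\eps+1.6\,\eps(1-\eps)^2\big]+4.1\,(1-\eps).
$$
As $\eps(1-\eps)^2\le4/27$, this is less than $-1$. Thus \eqref{test} fails.
\end{proof}

\section{Optimal stopping with general volatility}

Write $\sigma_*$ for the volatility of the critical process OBM$(Z(\bar s),\bar s)$,
and $h_*$ for its tangent function at $2$. We first determine where bubbles can lie.
Monotonicity is not needed for this.

\begin{theorem}\label{space}
Let $\sigma_2^2>2\sigma_1^2$ and $r>0$. For every Borel volatility with values in
$[\sigma_1,\sigma_2]$, all bubbles of $\C_r$ are contained in
$$
\Big(\frac{2\sigma_1}{\sqrt{2r}},\ \frac{B(\bar s)\,\sigma_1}{\sqrt{2r}}\Big).
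$$
This interval is a bubble for the OBM whose volatility jumps from $\sigma_1$ to
$\sigma_2$ at $Z(\bar s)\sigma_1/\sqrt{2r}$.
\end{theorem}
\begin{proof}
Use normalized units, and write $Z=Z(\bar s)$, $B=B(\bar s)$. The last statement is
Proposition \ref{critical}(b). Let $(\alpha,\beta)$ be a bubble for $\sigma$, and let
$h=h_\alpha=h_\beta$. Lemma \ref{basic} gives $2\le\alpha<\sqrt2\,\bar s<B$. Suppose
that $\beta>B$, and consider $J=h'h_*-hh_*'$ on $[\alpha,\beta]$. Since
$$
J'=(\sigma^{-2}-\sigma_*^{-2})\,hh_*,
$$
$J$ is non-increasing to the left of $Z$ and non-decreasing to the right of $Z$. We
have $J(\beta)\le0$, because $h$ is tangent to $g$ at $\beta$ and $h_*/g$ increases on
$[B,\infty)$. If $\alpha<Z$, then also $J(\alpha)=(2\alpha-\alpha^2)h_*(\alpha)\le0$.
Hence $J\le0$ on $[\alpha,\beta]$, and $h/h_*$ is non-increasing there. But
$h(\alpha)=g(\alpha)\le h_*(\alpha)$, whereas $h(B)>g(B)=h_*(B)$. This is a
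contradiction.
\end{proof}

To study the lifetime \eqref{Lambda} we reduce the integral to finite sums. A
\emph{chain} consists of points $0<x_1<y_1<\dots<x_n<y_n$ and positive rates
$r_1,\dots,r_n$ such that
$$
x_i\in\Gamma_{r_i}\quad\text{and}\quad r_iy_i^2<\sigma^2(y_i),\qquad i=1,\dots,n .
$$
Its \emph{weight} is $\sum_i\log\big(\sigma^2(y_i)/(r_iy_i^2)\big)$, and the empty
chain has weight $0$. The proof of the next lemma adapts Banach's indicatrix argument
\cite{Banach}.

\begin{lemma}\label{chains}
For every volatility $\sigma$, the function $N$ is measurable, and $\Lambda(\sigma)$
is at most the supremum of the weights of all chains.
\end{lemma}
\begin{proof}
For $x>0$ put $R(x)=\inf\{r:x\in\Gamma_r\}$, which lies in $(0,\infty)$ by
\eqref{sandwich}. Lemma \ref{basic}(a) and the continuity of $h_x$ in $r$ give
$\Gamma_r=\{x>0:R(x)\le r\}$. For a finite set $F=\{t_1<\dots<t_k\}\subset(0,\infty)$
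let
$$
N_F(r)=\#\{j:R(t_j)\le r<R(t_{j+1})\}.
$$
The points $t_{j+1}$ counted here lie in different bubbles, so $N_F\le N$. Adding
points to $F$ does not decrease $N_F$. Choosing left endpoints and interior points of
bubbles shows that $\sup_FN_F=N$.

If $N_F(r)\ge n$, then $N_F\ge n$ on some interval $[r,r+\eps)$. Any union of
non-degenerate intervals is the union of countably many of them. Hence each set
$\{N\ge n\}$ is a countable union of sets $\{N_F\ge n\}$, and $N$ is the increasing
limit of a sequence of functions $N_F$. So $N$ is measurable, and it suffices to bound
$\int N_F\,dr/r$.

Split $F$ into maximal blocks of consecutive points on which $R$ is non-decreasing, and
discard the blocks on which $R$ is constant. Let $x_i$ and $w_i$ be the first and the
last point of the $i$th remaining block, $i=1,\dots,n$. Then
$$
\int_0^\infty N_F(r)\,\frac{dr}r=\sum_j\Big(\log\frac{R(t_{j+1})}{R(t_j)}\Big)^+
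=\sum_{i=1}^n\log\frac{R(w_i)}{R(x_i)} .
$$
By construction $R(w_i)$ exceeds $R(x_i)$ and, if $i<n$, also $R(x_{i+1})$. Choose
$\rho_i<R(w_i)$ larger than these values. At the rate $\rho_i$, the point $w_i$ lies in
a bubble contained in $(x_i,x_{i+1})$, where $x_{n+1}:=\infty$. By Lemma
\ref{basic}(b) this bubble contains a point $y_i$ with $\sigma^2(y_i)>\rho_iy_i^2$. With
$r_i=R(x_i)$ we obtain a chain of weight at least $\sum_i\log(\rho_i/R(x_i))$. Now let
$\rho_i\uparrow R(w_i)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\sigma_2^2>2\sigma_1^2$, let $\sigma\colon\R\to[\sigma_1,\sigma_2]$ be
non-decreasing, and consider the OSP with reward $(x^+)^2$.
\begin{description}
\item{\rm(a)} The number of bubbles satisfies
\begin{equation}\label{ineq}
\int_0^\infty N(r)\,\frac{dr}{r}\le\log\frac{\sigma_2^2}{r_0}.
\end{equation}
\item{\rm(b)} Equality holds if and only if, for some $p>0$, $\sigma=\sigma_1$ on
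$(-\infty,p)$ and $\sigma=\sigma_2$ on $(p,\infty)$.
\end{description}
\end{theorem}
\begin{proof}
(a) Take a non-empty chain. Put $k_0=\sigma_1$ and, for $1\le i\le n$,
$$
k_i=\sigma(y_i),\qquad s_i=\frac{k_i}{k_{i-1}}\ge1,\qquad
z_i=\frac{y_i\sqrt{2r_i}}{k_{i-1}}<\sqrt2\,s_i .
$$
With $S=s_1\cdots s_n\le\bar s$, the weight of the chain is
$$
\omega=\sum_{i=1}^n\log\frac{2s_i^2}{z_i^2}
=\log\frac{2S^2}{z_1^2}-2\sum_{i=2}^n\log\frac{z_i}{\sqrt2}.
$$
Let $\sigma^{(i)}$ be the volatility equal to $k_{i-1}$ on $(-\infty,y_i)$ and to $k_i$
on $[y_i,\infty)$. At the rate $r_i$ it rescales to that of OBM$(z_i,s_i)$.

By monotonicity $\sigma\ge\sigma^{(1)}$ on $\R$, so $x_1\in\Gamma_{r_1}(\sigma^{(1)})$.
Since $x_1<y_1$, \eqref{sandwich} gives $z_1>2$, and hence $s_1>\sqrt2$. Proposition
\ref{critical}(a) now yields $z_1\ge Z(s_1)$.

For $i\ge2$ we have $x_i>y_{i-1}$, so $\sigma\ge\sigma^{(i)}$ on $[x_i,\infty)$. By Lemma
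\ref{sturm}, the tangent function at $x_i$ for $\sigma^{(i)}$ and the rate $r_i$
dominates $g$ on $[x_i,\infty)$. Proposition \ref{separate} yields
$z_i\ge\sqrt2\,\kappa(s_i)$.

On the other hand, repeated use of Proposition \ref{merge} gives
$$
Z(S)\le Z(s_1)\prod_{i=2}^n\kappa(s_i)^{1-\eta}.
$$
Combining these estimates,
\begin{equation}\label{deficit}
L(\bar s)-\omega\ \ge\ \big(L(\bar s)-L(S)\big)+2\log\frac{z_1}{Z(s_1)}
+2\eta\sum_{i=2}^n\log\kappa(s_i).
\end{equation}
The three terms on the right are non-negative. Thus $\omega\le L(\bar s)$, and Lemma
\ref{chains} proves (a).

(b) For a single jump, equality follows from (a) and \eqref{window}. Conversely, assume
equality. By Lemma \ref{chains} there is a sequence of non-empty chains whose weights
tend to $L(\bar s)$. Along it, all three terms in \eqref{deficit} tend to $0$. The
first gives $S\to\bar s$. Since $\log s/\log\kappa(s)$ is bounded on $(1,\bar s]$, the
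third gives $s_2\cdots s_n\to1$, so $s_1\to\bar s$. The second then gives
$z_1\to Z:=Z(\bar s)$.

For the $j$th chain put
$$
c_j=\sigma_1/\sqrt{2r_1},\qquad \xi_j=x_1/c_j,\qquad
\hat\sigma_j=\sigma(c_j\,\cdot)/\sigma_1 .
$$
Then $\xi_j\in\Gamma_{1/2}(\hat\sigma_j)$, $2\le\xi_j<z_1$ and $\hat\sigma_j(z_1)=s_1$.
By Helly's selection theorem we may assume that $\hat\sigma_j\to\hat\sigma$ pointwise,
$\xi_j\to\xi\in[2,Z]$ and $c_j\to c\in[0,\infty]$. The limit $\hat\sigma$ is
non-decreasing, takes values in $[1,\bar s]$, and equals $\bar s$ on $(Z,\infty)$. In
particular $\hat\sigma\ge\sigma_*$ a.e.

Solutions of \eqref{ode} depend continuously on the initial data and on the coefficient
in $L^1_{\rm loc}$. Proposition \ref{tangent} and Lemma \ref{basic}(a) therefore give
$\xi\in\Gamma_{1/2}(\hat\sigma)\subseteq\Gamma_{1/2}(\sigma_*)$. As $(2,B(\bar s))$ is a
bubble for $\sigma_*$, we must have $\xi=2$. By Lemma \ref{sturm}, the tangent function
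$\hat h$ at $2$ for $\hat\sigma$ satisfies $g\le\hat h\le h_*$ on $[2,\infty)$. Hence
$\hat h=h_*$ at $B(\bar s)$, and the second part of that lemma gives $\hat\sigma=1$ a.e.\
on $(2,Z)$. By monotonicity, $\hat\sigma=1$ on $(-\infty,Z)$.

If $c$ were $0$ or $\infty$, then $\hat\sigma$ would be constant on $(0,\infty)$, equal
to $\sigma(0+)/\sigma_1$ or to $\sigma(+\infty)/\sigma_1$. So $0<c<\infty$, and
$\sigma(cx)=\sigma_1\hat\sigma(x)$ whenever $\sigma$ is continuous at $cx$. Since
$\sigma$ is monotone, this proves (b) with $p=cZ$.
\end{proof}

In particular, a non-decreasing volatility has finitely many bubbles for almost every
$r$. If it has at least $n\ge1$ bubbles at all rates in an interval $[r,\rho r)$, with
$\rho>1$, then
$$
\sigma_2^2\ge r_0\,\rho^n>2\sigma_1^2\,\rho^n ,
$$
so the ratio of the variances must be exponentially large in $n$.

The change of scale used in Section 5 of \cite{MS} carries the theorem over to Brownian
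motions with a possibly singular drift. Let $Y$ have a convex scale function
$\widehat S$ with $\sigma_1\le\widehat S'\le\sigma_2$, and the speed measure
$2\,dy/\widehat S'(y)$. Then $\widehat S(Y)$ has the non-decreasing volatility
$\widehat S'\circ\widehat S^{-1}$, so \eqref{ineq} holds for $Y$ with the reward
$g\circ\widehat S$. Equality forces $Y$ to be a skew Brownian motion of index
$\sigma_1/(\sigma_1+\sigma_2)$.

\section{OSP with infinitely many bubbles}\label{examples}

We show finally that the power of $N$ in \eqref{ineq} cannot be raised, and that
monotonicity cannot be dropped. Both statements hold however little $\sigma_2^2$ exceeds
$2\sigma_1^2$. The first follows because a fixed fraction of the maximal lifetime can be
divided at will among short-lived bubbles.

\begin{proposition}\label{many}
Let $\sigma_2^2>2\sigma_1^2$ and $r_*>0$. Let $(\ell_j)$ be a finite or infinite sequence
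in $(0,1/64]$ with $\sum_j\ell_j\le\frac1{128}\log(\sigma_2^2/r_0)$. Then there is a
non-decreasing $\sigma\colon\R\to[\sigma_1,\sigma_2]$ such that
$$
N(r_*\e^t)\ge\#\{j:\ell_j>t\}\qquad\text{for all }t\ge0 .
$$
\end{proposition}
\begin{proof}
By scaling we may take $r_*=1/2$ and $\sigma_1=1$. Put $d_j=64\,\ell_j\le1$, $x_1=2$ and
$x_{j+1}=(1+d_j)x_j$. Since $L(\bar s)<\log(\bar s^2/2)$, we have
$x_\infty:=\sup_jx_j\le\sqrt2\,\bar s$. Let $\phi(t)=t^3(1-t)^3$ and
$$
u_j(\xi)=\frac{d_j^3}{12}\,\phi\Big(\frac{\xi-1}{d_j}\Big),\qquad 1\le\xi\le1+d_j .
$$
The functions $u_j,u_j',u_j''$ vanish at both endpoints. As $|\phi'''|\le6$ on $[0,1]$,
the function $u_j$ and its first three derivatives are bounded by $1/2$ in absolute value.
Define $\sigma=1$ on $(-\infty,2)$, $\sigma^2=x_\infty^2/2$ on $[x_\infty,\infty)$, and
$$
\sigma^2(x_j\xi)=x_j^2\,\frac{\xi^2+u_j(\xi)}{2+u_j''(\xi)},\qquad 1\le\xi\le1+d_j .
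$$
The pieces agree at the points $x_j$, where $\sigma^2(x_j)=x_j^2/2$. The numerator of the
derivative of the quotient is
$$
(2\xi+u_j')(2+u_j'')-(\xi^2+u_j)u_j'''\ge3\xi-\xi^2/2-1>0 .
$$
So $\sigma$ is non-decreasing, with values in $[1,\bar s]$.

At the rate $1/2$, the tangent function at $2$ equals $4\e^{x-2}$ for $x\le2$. By
induction on $j$, $h_2(x_j\xi)=x_j^2(\xi^2+u_j(\xi))$. Thus $h_2\ge g$ on
$(-\infty,x_\infty]$, with tangency at every $x_j$ and at $x_\infty$. The inequality
persists beyond $x_\infty$, by the argument for \eqref{stay} with $s=x_\infty/\sqrt2$.
Hence $x_j\in\Gamma_r$ for all $j$ and all $r\ge1/2$.

Let $y_j$ be the midpoint of $(x_j,x_{j+1})$. Since $\phi''(1/2)=-3/8$, we have
$u_j''(y_j/x_j)=-2\ell_j$, and so
$$
2\sigma^2(y_j)/y_j^2\ge(1-\ell_j)^{-1}>\e^{\ell_j}.
$$
By Lemma \ref{basic}(b), $(x_j,x_{j+1})$ contains a bubble whenever
$1\le2r<\e^{\ell_j}$.
\end{proof}

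Take $\ell_j=\eps/(j\log^2(j+1))$ with $\eps$ small. Then $N(r_*)=\infty$, and for every
$q>1$
$$
\int_0^\infty N(r)^q\,\frac{dr}r\ge\sum_j\big(j^q-(j-1)^q\big)\ell_j
\ge\sum_jj^{q-1}\ell_j=\infty .
$$

\begin{example}
We construct a volatility taking only the values $\sigma_1$ and $\sigma_2$ for which
$N(r)=\infty$ for every $r>0$. Choose $\eps>0$ with $1-2\bar s\eps>\sqrt2/\bar s$. Let $U$
be an open dense subset of $(1,2)$ of Lebesgue measure at most $\eps/2$, and put
$E=\bigcup_{k\in\mathbb Z}2^kU$. Then $E$ is open and dense in $(0,\infty)$, and
$|E\cap(0,x)|\le\eps x$ for all $x>0$. Let $\sigma=\sigma_2$ on $E$ and $\sigma=\sigma_1$
elsewhere.

The stated properties of $E$ are preserved by dilations, so we may fix $r$ and pass to
normalized units. By Lemma \ref{basic}(b), $E\cap(0,\sqrt2\,\bar s)\subseteq\C_r$. Hence
there is a bubble between any two stopping points below $\sqrt2\,\bar s$. Suppose that
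$N(r)<\infty$. Then there are only finitely many such points. Let $b$ be the first stopping
point in $[\sqrt2\,\bar s,\infty)$; by \eqref{sandwich}, $b\le2\bar s$. Consecutive points
of $\Gamma_r\cap(0,b]$ are the endpoints of a bubble, so Proposition \ref{tangent} shows
that $h_b$ is a multiple of $\psi_r$. Thus $v=\psi_r'/\psi_r$ satisfies
$$
v(b)=2/b\le\sqrt2/\bar s .
$$
On the other hand, $v=1$ on $(-\infty,0]$ and $v'=\sigma^{-2}-v^2$ a.e. Therefore
$0<v\le1$ and $v'\ge-\mathbf 1_E$, which gives $v(b)\ge1-2\bar s\eps$. This contradicts the
choice of $\eps$.
\end{example}

\end{document}
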